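# A Short Proof of the RegretMED Bound for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagenmaker, Katz-Samuels and Jamieson proved that RegretMED, an experimental design algorithm for linear and combinatorial bandits, has regret governed by a Gaussian width of the arm set. We give a short proof of their theorem, for the same algorithm and for both bandit and semi-bandit feedback. It consists of one concentration bound per epoch, one induction without cases, and one explicit feasible allocation. The gap-dependent and minimax guarantees then follow from the same sum. The argument also strengthens the theorem: the powers of the number of epochs that multiply its leading terms disappear.

## 1 INTRODUCTION

RegretMED (Wagenmaker et al., 2021) works in epochs. In each epoch it plays the cheapest allocation that estimates every arm to an accuracy proportional to that arm's estimated gap plus a tolerance. No arm is discarded, so a poor but informative arm can still be pulled. The main result of that paper, its Theorem 1, bounds the regret in terms of a Gaussian width parameter $\bar\gamma$.

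The constraint in RegretMED concerns a single Gaussian process, normalized by the estimated gaps. The published analysis instead controls a separate process on each level set of the true gaps, and then compares each of these with the constraint. We apply concentration directly to the normalized process. Level sets then enter only once, at the point where $\bar\gamma$ is used.

Our contributions are as follows.

- We prove the theorem without using any lemma of Wagenmaker et al. (2021) or Katz-Samuels et al. (2020). Beyond elementary convexity, the only imported result is the classical concentration inequality for Gaussian maxima.
- We treat the two feedback models, and the two regret bounds, in one argument.
- We remove a squared logarithmic factor from the Gaussian width term of each regret bound.

## 2 PRELIMINARIES

We use the model of Wagenmaker et al. (2021). The arm set $\mathcal X\subset\mathbb R^d$ is finite with at least two elements, and $x_*$ is the unique maximizer of $x^\top\theta_*$ over $\mathcal X$. The gap of $x$ is $\Delta_x=\theta_*^\top(x_*-x)$. The smallest positive gap is $\Delta_{\min}$ and the largest is $\Delta_{\max}$. Pulling $a_1,\dots,a_T$ incurs regret $\mathcal R_T=\sum_t\Delta_{a_t}$.

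Under *bandit feedback*, a pull of $x$ reveals $x^\top\theta_*$ plus noise, and we set $M_x=xx^\top$. Under *semi-bandit feedback*, $\mathcal X\subseteq\{0,1\}^d$, a pull reveals $\theta_{*,i}$ plus noise for each $i$ with $x_i=1$, and $M_x$ is the diagonal part of $xx^\top$. All noise variables are independent $\mathcal N(0,1)$. Put $n_{\mathfrak f}=d^2+d+1$ in the first model and $n_{\mathfrak f}=d+1$ in the second.

An *allocation* is a vector $\tau\in[0,\infty)^{\mathcal X}$, and its design matrix is $A(\tau)=\sum_x\tau_xM_x$. We assume that $\sum_xM_x$ is invertible. Otherwise one works in its range, which only lowers $d$.

Two facts hold in both models whenever $A(\tau)$ is invertible. First, if $\tau$ is integral and each $x$ is pulled $\tau_x$ times, the least squares estimate has law $\mathcal N(\theta_*,A(\tau)^{-1})$. Under semi-bandit feedback this estimate is the coordinatewise mean. Second, writing $\|x\|_B^2=x^\top Bx$,

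$$
\|x\|^2_{A(\tau)^{-1}}=\operatorname{tr}\big(A(\tau)^{-1}M_x\big),\qquad\text{so}\qquad\sum_x\tau_x\|x\|^2_{A(\tau)^{-1}}=d. \tag{1}
$$

## 3 MOTIVATING EXAMPLE

The following informal calculation explains the choice of weights in the proof. Suppose the tolerance is $\epsilon$, and we put mass $m_j$ on a good design for the arms with gap $O(2^j\epsilon)$. Up to common factors, this level costs $2^jm_j$ in regret and contributes $2^{-j}m_j^{-1/2}$ to the normalized error. After rescaling the allocation to make the total error constant, its cost is proportional to

$$
\Big(\sum_j2^jm_j\Big)\Big(\sum_j2^{-j}m_j^{-1/2}\Big)^2.
$$

The original proof equalizes the errors by taking $m_j=4^{-j}$. With $\ell$ levels this gives a factor $\ell^2$, which is then carried through the analysis. We take $m_j=3^{-j}$. Since $2<3<4$, both series converge, and the levels never need to be counted.

## 4 REGRET OF THE EXPERIMENTAL DESIGN ALGORITHM

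### 4.1 Gaussian Width

For a finite set $V$, a matrix $A\succ0$ and $\eta\sim\mathcal N(0,I)$, let

$$
W(V,A)=\mathbb E\max_{v\in V}v^\top A^{-1/2}\eta .
$$

For singular $A\succeq0$, let $W(V,A)=\lim_{t\downarrow0}W(V,A+tI)$. Write $\mathcal X_s=\{x\in\mathcal X:\Delta_x\le s\}$, and let $\triangle_S$ be the set of probability distributions on $S$. The complexity parameter of Wagenmaker et al. (2021) is

$$
\bar\gamma=\sup_{s>0}\ \inf_{\lambda\in\triangle_{\mathcal X_s}}W(\mathcal X_s,A(\lambda))^2 .
$$

The limit gives singular designs their usual meaning here. The width is computed with the pseudoinverse if the range of $A(\lambda)$ contains $\mathcal X_s$, and is infinite otherwise. Since $2\le|\mathcal X|<\infty$, we have $0<\bar\gamma<\infty$.

We need two standard facts. The first is a consequence of Jensen's inequality (Appendix B).

**Proposition 1.** *For every $z\in\mathbb R^d$, $W(z-V,A)=W(V,A)$. If $B\succeq\rho A$ with $\rho>0$, then $W(V,B)\le\rho^{-1/2}W(V,A)$.*

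**Proposition 2** (Tsirelson–Ibragimov–Sudakov; see Boucheron et al., 2013, Theorem 5.8). *For $A\succ0$ and $u>0$, with probability at least $1-e^{-u}$,*

$$
\max_{v\in V}v^\top A^{-1/2}\eta\le W(V,A)+\sqrt{2u}\,\max_{v\in V}\|v\|_{A^{-1}} .
$$

### 4.2 Algorithm Overview

Set $\hat\theta_0=0$. Epoch $\ell$ begins with an empirical best arm $x_\ell\in\arg\max_{x\in\mathcal X}x^\top\hat\theta_{\ell-1}$ and the quantities

$$
\epsilon_\ell=2^{-\ell}\Delta_{\max},\qquad L_\ell=\log(2\ell^3/\delta),\qquad w_\ell(x)=\epsilon_\ell+\hat\theta_{\ell-1}^\top(x_\ell-x).
$$

Thus $w_\ell(x)\ge w_\ell(x_\ell)=\epsilon_\ell$. Let $V_\ell=\{(x_\ell-x)/w_\ell(x):x\in\mathcal X\}$. The cost, width and standard deviation of an allocation are

$$
C_\ell(\tau)=\sum_xw_\ell(x)\tau_x,\qquad G_\ell(\tau)=W(V_\ell,A(\tau)),\qquad\sigma_\ell(\tau)=\max_x\frac{\|x\|_{A(\tau)^{-1}}}{w_\ell(x)} .
$$

> **Algorithm 1: RegretMED** (Wagenmaker et al., 2021).
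> For $\ell=1,2,\dots$, halting as soon as $T$ pulls have been made:
>
> 1. Let $\tau_\ell$ minimize $C_\ell(\tau)$ over allocations with $A(\tau)\succ0$ and
> $$G_\ell(\tau)+\sqrt{2L_\ell}\,\sigma_\ell(\tau)\le 1/128. \tag{2}$$
> 2. *Budget test.* If $C_\ell(\tau_\ell)>T\epsilon_\ell$, commit to $x_\ell$ for the remaining time.
> 3. Replace $\tau_\ell$ by a feasible $\alpha_\ell$ of the same cost with at most $n_{\mathfrak f}$ nonzero entries. Pull each arm $x$ exactly $\lceil\alpha_{\ell,x}\rceil$ times. Let $\hat\theta_\ell$ be the least squares estimate from these pulls, and put $\hat\Delta_{\ell,x}=\hat\theta_\ell^\top(x_{\ell+1}-x)$.
> 4. *Gap test.* If $\hat\Delta_{\ell,x}>2\epsilon_\ell$ for all $x\ne x_{\ell+1}$, commit to $x_{\ell+1}$ for the remaining time.

The allocation in step 3 exists by Carathéodory's theorem for cones. Indeed, $(A(\tau),C_\ell(\tau))$ is a nonnegative combination of the points $(M_x,w_\ell(x))$, which lie in a space of dimension at most $n_{\mathfrak f}$. Appendix C matches this description to the original pseudocode, including one tie that the latter leaves unresolved.

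By Proposition 1, the constraint is monotone: if $\tau'\ge\rho\tau$ entrywise, then

$$
G_\ell(\tau')\le\rho^{-1/2}G_\ell(\tau),\qquad\sigma_\ell(\tau')\le\rho^{-1/2}\sigma_\ell(\tau). \tag{3}
$$

### 4.3 Main Regret Bound

Let

$$
K=\log_2\min\Big\{\frac{8\Delta_{\max}}{\Delta_{\min}},\ 4+T\Delta_{\max}^2\Big\}\ge2,\qquad\Gamma=\bar\gamma+d\log(K/\delta).
$$

**Theorem 1.** *There is an absolute constant $c$ such that, in either feedback model and for all $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\mathcal R_T\le n_{\mathfrak f}\Delta_{\max}K+c\min\Big\{\frac{\Gamma}{\Delta_{\min}},\ \sqrt{\Gamma T}\Big\}.
$$

The original theorem is stated in terms of

$$
\ell_\theta=\Big\lceil\log\frac{4\Delta_{\max}}{\Delta_{\min}}\Big\rceil,\qquad\ell_T=\log_2\Big(\frac{\max_x\|x\|_2}{\min_x\|x\|_2}\big(\Delta_{\max}\sqrt T+3\big)\Big),
$$

which are written there as $\ell_{\max}(\theta_*)$ and $\ell_{\max}(T)$.

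**Corollary 1** (Theorem 1 of Wagenmaker et al., 2021). *There are absolute constants $c_1,c_2$ such that, with probability at least $1-\delta$, both of the following hold:*

$$
\mathcal R_T\le c_1\Delta_{\max}\ell_\theta^2(d+n_{\mathfrak f})+\frac{c_2\big(\bar\gamma\ell_\theta^2+d\log(\ell_\theta/\delta)\big)}{\Delta_{\min}},
$$

$$
\mathcal R_T\le c_1\Delta_{\max}\ell_T^2(d+n_{\mathfrak f})+\ell_T\sqrt{c_2\big(\bar\gamma\ell_T^2+d\log(\ell_T/\delta)\big)T}.
$$

Both results are proved in Appendix A.

## 5 DISCUSSION AND PRIOR ART

| Step | Wagenmaker et al. (2021) | This paper |
|---|---|---|
| Concentration | One event per epoch and level set | One event per epoch |
| Gap estimates | Small and large gaps treated separately, with a lemma of Katz-Samuels et al. (2020) | One inequality for all arms |
| Width term | $\ell$ levels, inflated by $\ell^2$; Sudakov–Fernique | A geometric mixture; Jensen |
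| Variance term | Kiefer–Wolfowitz on each level, with a separate semi-bandit version | One first-order condition, no levels |
| Number of epochs | A lower bound on Gaussian width | Identity (1) |
| Total regret | Two bounds, each with cases on how the algorithm stops | One sum |

*Table 1: The two proofs, step by step.*

**The Original Analysis:** The algorithm, the parameter $\bar\gamma$ and the overall plan are due to Wagenmaker et al. (2021). The plan is to show that the gaps are well estimated and then compare $\tau_\ell$ with a mixture of designs on level sets. Theirs is the only earlier proof of the theorem known to us, and Table 1 lists what changes. The gap-normalized width originates in the pure exploration work of Katz-Samuels et al. (2020). We do not revisit the computational or pure exploration results of either paper.

**Elimination and Fixed Designs:** Short analyses are known for other algorithms. Appendix A of Wagenmaker et al. (2021) gives an elimination method whose leading terms have the form of those in Theorem 1. Its width parameter is a supremum over *subsets* of level sets, and so is at least $\bar\gamma$. Chandak et al. (2026) extend that method to offline data. A recent preprint (arXiv:2612.23457) obtains expected regret $O(d\sqrt T)$ for phased elimination, and Maiti et al. (2026) characterize fixed-design $\varepsilon$-best arm identification by a Gaussian width. These results do not bound the regret of RegretMED.

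**Gap-Weighted Exploration:** Inductions that keep estimated gaps within a constant factor of the true ones, up to a tolerance, appear in Agarwal et al. (2014), Katz-Samuels et al. (2020) and Lee et al. (2021). Ours is of the same kind. Splitting a normalized supremum into dyadic levels is the standard peeling device of empirical process theory.

**Log-Determinant Designs:** Bounding variances by maximizing a log-determinant goes back to Kiefer and Wolfowitz (1960). Adding a linear penalty for estimated regret is an idea we take from Foster et al. (2020); see also Lee et al. (2021). We optimize over all allocations instead of over distributions, so no Lagrange multiplier appears and the cost is exactly $d$.

## A Regret Bound Proofs

*Proof of Theorem 1.* Call an epoch *completed* if all the pulls in its step 3 are made.

**Good event:** We claim that, with probability at least $1-\delta$, every completed epoch satisfies

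$$
|(x_\ell-x)^\top(\hat\theta_\ell-\theta_*)|\le w_\ell(x)/32\qquad\text{for all }x\in\mathcal X. \tag{4}
$$

Condition on everything before the pulls of epoch $\ell$. This fixes $V_\ell$, the allocation $\kappa=\lceil\alpha_\ell\rceil$, and whether the epoch will be completed. If it will, then $\hat\theta_\ell-\theta_*\sim\mathcal N(0,A(\kappa)^{-1})$.

By (3), $\kappa$ satisfies (2). Since $w_\ell(x)\ge w_\ell(x_\ell)$, the triangle inequality gives $\|v\|_{A(\kappa)^{-1}}\le2\sigma_\ell(\kappa)$ for all $v\in V_\ell$. Proposition 2 for $\pm V_\ell$, with $u=4L_\ell$, now yields

$$
\max_{v\in V_\ell}|v^\top(\hat\theta_\ell-\theta_*)|\le G_\ell(\kappa)+4\sqrt{2L_\ell}\,\sigma_\ell(\kappa)\le\frac1{32},
$$

except with probability $2e^{-4L_\ell}=\delta^4/(8\ell^{12})$. These probabilities sum to less than $\delta$, which proves the claim. From now on we assume (4), and the argument is deterministic.

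**Estimation error:** We show by induction that every epoch the algorithm enters satisfies

$$
\Delta_x/2\le w_\ell(x)\le2(\epsilon_\ell+\Delta_x)\qquad\text{for all }x\in\mathcal X. \tag{5}
$$

This holds for $\ell=1$ because $w_1\equiv\epsilon_1=\Delta_{\max}/2$. Suppose it holds for a completed epoch $\ell$, and put

$$
f(x)=\Delta_x+(x_\ell-x)^\top(\hat\theta_\ell-\theta_*).
$$

Up to an additive constant, $f(x)$ equals $-x^\top\hat\theta_\ell$, so $\hat\Delta_{\ell,x}=f(x)-\min f$. By (4) and (5), $|f(x)-\Delta_x|\le(\epsilon_\ell+\Delta_x)/16$. In particular $f\ge-\epsilon_\ell/16$ everywhere and $f(x_*)\le\epsilon_\ell/16$, so $|\min f|\le\epsilon_\ell/16$. Hence

$$
|\hat\Delta_{\ell,x}-\Delta_x|\le\Delta_x/16+\epsilon_\ell/8. \tag{6}
$$

The right side is at most $(\epsilon_{\ell+1}+\Delta_x)/4$. So $w_{\ell+1}(x)=\epsilon_{\ell+1}+\hat\Delta_{\ell,x}$ lies between $3/4$ and $5/4$ times $\epsilon_{\ell+1}+\Delta_x$, which gives (5) for $\ell+1$.

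**Number of epochs:** Let $N$ be the last epoch entered. We claim that $N\le K$. This is clear for $N=1$. Otherwise, neither test fired in epoch $\ell=N-1$.

Since the gap test did not fire, at least two arms have $\hat\Delta_{\ell,x}\le2\epsilon_\ell$, and one of them is suboptimal. By (6), $\Delta_{\min}\le4\epsilon_\ell$. That is, $2^N\le8\Delta_{\max}/\Delta_{\min}$.

Since the budget test did not fire, $C_\ell(\tau_\ell)\le T\epsilon_\ell$. Also $\sigma_\ell(\tau_\ell)\le1/128$ by (2), as $2L_\ell\ge1$, and $w_\ell\le3\Delta_{\max}$ by (5). Identity (1) therefore gives

$$
1\le d=\sum_x\tau_{\ell,x}\|x\|^2_{A(\tau_\ell)^{-1}}\le\frac1{128^2}\sum_x\tau_{\ell,x}w_\ell(x)^2\le\frac{3\Delta_{\max}T\epsilon_\ell}{128^2}\le\frac{T\Delta_{\max}^2}{2^N}.
$$

Together, these two bounds on $2^N$ prove the claim.

**Total regret:** Charge each commitment to the epoch in which it is made. The regret of epoch $\ell$ is then at most

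$$
2\min\{C_\ell(\tau_\ell),\,T\epsilon_\ell\}+n_{\mathfrak f}\Delta_{\max}. \tag{7}
$$

Indeed, if the budget test fires, the minimum is $T\epsilon_\ell$, and (5) gives $\Delta_{x_\ell}\le2\epsilon_\ell$. If it does not, the minimum is $C_\ell(\tau_\ell)$, and (5) gives $\sum_x\Delta_x\lceil\alpha_{\ell,x}\rceil\le2C_\ell(\tau_\ell)+n_{\mathfrak f}\Delta_{\max}$. A commitment by the gap test is free, because $\hat\Delta_{\ell,x_*}\le\epsilon_\ell/8$ by (6), which forces $x_{\ell+1}=x_*$.

For $\ell\le K$ we have $L_\ell\le4\log(K/\delta)$. Lemma 1 below thus gives $C_\ell(\tau_\ell)\le B/\epsilon_\ell$ with $B=2^{30}\Gamma$. Summing (7),

$$
\mathcal R_T\le n_{\mathfrak f}\Delta_{\max}K+2\sum_{\ell=1}^N\min\{B/\epsilon_\ell,\ T\epsilon_\ell\}.
$$

The sum is at most $2B/\epsilon_N\le16B/\Delta_{\min}$. Splitting it according to whether $\epsilon_\ell\ge\sqrt{B/T}$ gives two geometric series of ratio $1/2$, with terms at most $\sqrt{BT}$. So it is also at most $4\sqrt{BT}$. ∎

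**Lemma 1.** *If (5) holds in epoch $\ell$, then some allocation $\tau$ satisfying (2) has $C_\ell(\tau)\le2^{28}(\bar\gamma+dL_\ell)/\epsilon_\ell$.*

*Proof.* Drop the index $\ell$ from everything but $x_\ell$. We build one allocation for each term of (2) and add them.

**Width term:** For $j\ge0$, let $S_j=\mathcal X_{2^{j+2}\epsilon}$, and choose $\lambda_j\in\triangle_{S_j}$ with $W(S_j,A(\lambda_j))\le\sqrt{2\bar\gamma}$. Put

$$
\mu=\sum_{j\ge0}3^{-j}\lambda_j .
$$

The matrix $A(\mu)$ is invertible because $S_j=\mathcal X$ for large $j$. By (5), $w\le10\cdot2^j\epsilon$ on $S_j$. Hence $C(\mu)\le10\epsilon\sum_j(2/3)^j=30\epsilon$.

Each arm $x$ has $2^j\epsilon\le w(x)<2^{j+1}\epsilon$ for some $j\ge0$, and then $x\in S_j$ by (5). In particular $x_\ell$ lies in $S_0$, and so in every $S_j$. For any $z\in\mathbb R^d$, all terms of the following sum are therefore nonnegative, and

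$$
\max_{x\in\mathcal X}\frac{(x_\ell-x)^\top z}{w(x)}\le\sum_{j\ge0}\frac1{2^j\epsilon}\max_{x\in S_j}(x_\ell-x)^\top z .
$$

Take expectations with $z=A(\mu)^{-1/2}\eta$. Since $A(\mu)\succeq3^{-j}A(\lambda_j)$, Proposition 1 gives

$$
G(\mu)\le\sum_{j\ge0}\frac{W(S_j,A(\mu))}{2^j\epsilon}\le\frac{\sqrt{2\bar\gamma}}{\epsilon}\sum_{j\ge0}\Big(\frac{\sqrt3}2\Big)^j\le\frac{11\sqrt{\bar\gamma}}\epsilon .
$$

**Variance term:** Let $\nu$ maximize $\log\det A(\nu)-C(\nu)$ over all allocations. This function is upper semicontinuous, is finite somewhere, and tends to $-\infty$ as $\|\nu\|_1\to\infty$. So a maximizer exists, and $A(\nu)\succ0$.

By (1), the partial derivative in $\nu_x$ is $\|x\|^2_{A(\nu)^{-1}}-w(x)$. It is nonpositive for every $x$, so $\sigma(\nu)^2\le1/\epsilon$. It vanishes whenever $\nu_x>0$, so $C(\nu)=d$ by (1).

**Combining the two:** Let $\tau=p\mu+q\nu$, with $p=2^{16}\cdot121\,\bar\gamma/\epsilon^2$ and $q=2^{17}L/\epsilon$. By (3), each of the two terms in (2) is at most $1/256$. The cost is at most $30\epsilon p+dq\le2^{28}(\bar\gamma+dL)/\epsilon$. ∎

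*Proof of Corollary 1.* For each $m\in\{\ell_\theta,\ell_T\}$, the definitions give $m\ge3/2$ and $K\le3m\le m^4$. Hence $\Gamma\le\bar\gamma+4d\log(m/\delta)$. Substituting these bounds on $K$ and $\Gamma$ into Theorem 1 gives both inequalities. ∎

## B Gaussian Width Results

*Proof of Proposition 1.* Suppose first that $A\succ0$. The identity holds because $\eta$ is centered and symmetric. For the inequality, note that $(\rho A)^{-1}\succeq B^{-1}$. Take independent vectors $Z\sim\mathcal N(0,B^{-1})$ and $Z'\sim\mathcal N(0,(\rho A)^{-1}-B^{-1})$. Jensen's inequality, applied conditionally on $Z$, gives

$$
W(V,B)=\mathbb E\max_{v\in V}v^\top Z\le\mathbb E\max_{v\in V}v^\top(Z+Z')=\rho^{-1/2}W(V,A).
$$

For singular $A$, this shows that $W(V,A+tI)$ is monotone in $t$, so its limit exists in $[0,\infty]$. Apply the positive definite case to $A+tI$ and $B+\rho tI$, and let $t\downarrow0$. ∎

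## C Conventions in Algorithm 1

Apart from an immaterial factor of $2$ in the objective, the pseudocode of Wagenmaker et al. (2021) differs from Section 4.2 in two places.

**Initialization:** It sets $x_1=0$, whereas we take $x_1\in\mathcal X$. Since $w_1$ is constant, this only translates $V_1$. By Proposition 1, the program in step 1 is unchanged.

**Final commitment:** Read literally, it commits to a maximizer $y$ of $x^\top\hat\theta_{\ell-1}$ after the gap test, whereas we commit to $x_{\ell+1}$. For $\ell\ge2$ the two arms coincide on the event (4). Indeed, $\hat\Delta_{\ell-1,y}=0$, so (6) for epoch $\ell-1$ gives $\Delta_y\le\epsilon_\ell/3$. Then (6) for epoch $\ell$ gives $\hat\Delta_{\ell,y}<2\epsilon_\ell$, so the test can fire only if $y=x_{\ell+1}$.

For $\ell=1$, every arm maximizes $x^\top\hat\theta_0=0$, and we resolve this tie in favor of $x_2$. The original statement also needs this tie to be resolved using the data. For $\mathcal X=\{e_1,e_2\}$ and large $T$, the gap test fires in epoch 1 with probability at least $1/2$, and committing to an arbitrary arm could then incur linear regret.
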